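# Minimax Attribution of a Change-Point to the Dependence Between Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a change-point is found in a series whose coordinates are grouped into blocks, marginal tests cannot tell whether the change took place inside the blocks or in their dependence. We study the hypothesis that the new law is the old one with an unknown invertible map applied to each of several designated blocks. Observations are independent, with $s$-Hölder densities on $[0,1]^d$ and block marginals bounded below, and these bounds are known. For two segments of length $m$, we show that the minimax separation in total variation has order
$$\big(\sqrt{\log m}/m\big)^{2s/(4s+d+d_1)},$$
where $d_1<d$ is the dimension of the largest designated block. This order is exact for two or more designated blocks, and exact up to the logarithm for one. Attribution is therefore polynomially harder than two-sample testing and polynomially easier than density estimation. We also give the rate for unequal segments, and attain it at estimated change-points under a localization assumption. Without a bound on regularity, no valid test has power against a change of dependence.

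## 1 Introduction

Nonparametric change-point methods locate the times at which the law of a multivariate series changes (Arlot et al., 2019; Garreau and Arlot, 2018). The coordinates often come in blocks, such as the three axes of an accelerometer or the electrodes over one brain region. A detected change can then have two very different origins. Something may have happened within the blocks: a sensor was rotated or recalibrated. Or the coupling between the blocks may itself have changed. The first calls for maintenance of the instruments, while the second is a finding about the system.

Ouerfelli, Arlot, Bleakley and Pamphile (2026) formalized *post hoc* attribution by testing, at an estimated change-point, whether the marginal law of each block has changed. Peng et al. (2026) gave rank-based tests for single coordinates that are valid after any detector. Both works concern marginals only. In their Remark 8, Ouerfelli et al. leave open how to separate a true change of dependence from a weak change within the blocks, and Peng et al. list dependence changes among their limitations. Marginal tests cannot settle this. Rotating one isotropic block may alter the joint law and no marginal, and a change of marginals may or may not come with a new coupling.

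For scalar blocks, the classical approach compares copulas (Rémillard and Scaillet, 2009; Gayraud and Tribouley, 2009; Bücher et al., 2014; Baringhaus and Grübel, 2026). This relies on the order of the real line. Vector copulas (Fan and Henry, 2023) replace ranks by a chosen transport map, so they depend on the coordinates used within each block. Kang and Seo (2026) report that their dependence detector starts to react to marginal changes as the block dimension grows. To our knowledge, no minimax theory exists for a notion of unchanged dependence that is invariant under reparametrization of the blocks.

In this paper we provide one. We call a change *explained* by some blocks if the new law can be obtained from the old one by transforming each of these blocks separately. First, we construct a test of this hypothesis for Hölder densities (Theorem 5) and carry it over to estimated change-points (Theorem 6). Second, we prove a lower bound that matches it, including the logarithm when at least two blocks are designated (Theorem 9). With two segments of length $m$, the rates compare as follows.

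| Task | Rate | Blocks of sizes 3 and 2, $s=1$, up to logarithms |
|---|---|---|
| Testing whether the law changed | $m^{-2s/(4s+d)}$ | $m^{-2/9}$ |
| **Testing whether the dependence changed** | $(\sqrt{\log m}/m)^{2s/(4s+d+d_1)}$ | $m^{-1/6}$ |
| Estimating the two laws | $m^{-2s/(4s+2d)}$ | $m^{-1/7}$ |

The first row is due to Ingster (1987) and Arias-Castro et al. (2018), and the third is classical. In the second, the largest block is counted twice, as in estimation, and every other block once, as in testing. Third, we show that statistics of low order, such as the maximum mean discrepancy (MMD), fail to separate the hypotheses in mean until *every* designated block is counted twice (Theorem 10). Finally, we prove that a bound on regularity is indispensable (Theorem 11).

Several ingredients come from other problems. Our statistic is a debiased co-optimal transport objective (Redko et al., 2020). Rioux et al. (2024) use related Gromov–Wasserstein objectives for asymptotic isomorphism tests. The second-moment computation follows the orbit decomposition that Wu, Xu and Yu (2023) developed for correlated random graphs, and the low-order computation parallels that of Ding, Du and Li (2023). Han, Rigollet and Stepaniants (2023) found a similar dependence on two sample sizes when estimating a permutation that aligns two Gaussian covariances. In our problem the alignments form an infinite-dimensional set and the marginals are unknown. The main device, Lemma 2, reduces all alignments to few discrete matchings without losing accuracy for any $s>0$.

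**Outline.** Section 2 sets up the problem. Section 3 presents the test and its guarantees. Section 4 establishes the lower bounds, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Background

### 2.1 Definition of parameters

Let $X_1,\dots,X_n$ be independent observations in $\mathcal X=[0,1]^d$, whose law is constant between change-points $0=\tau_0^\star<\dots<\tau^\star_{\kappa^\star}=n$. Fix a change-point $\tau_{i_0}^\star$. Its two adjacent segments have lengths $n_1\le n_2$ and respective laws $P$ and $Q$. The problem below is symmetric, so their chronological order is irrelevant.

Write $x=(x_0,x_1,\dots,x_L)$ with $x_b\in\mathcal X_b=[0,1]^{d_b}$. Blocks $1,\dots,L$ are the *designated* ones, which may have been transformed. Block $0$ gathers the other coordinates and may be empty. Throughout,
$$L\ge1,\qquad d_0\ge0,\qquad d_1\ge\dots\ge d_L\ge1,\qquad d_1<d.$$
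We write $p$ for the density of $P$, and $P_b$, $p_b$ for its marginal and marginal density on block $b$. Total variation is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

Fix $s>0$, $R\ge2$ and $\alpha\in(0,1/2)$. The letters $c$ and $C$ denote positive constants that depend only on $(s,R,d,\alpha)$ and may change from line to line. "Large" means larger than such a constant.

### 2.2 Assumptions

Let $\ell=\lceil s\rceil-1$.

**Assumption 1 (Regularity).** The laws $P$ and $Q$ belong to the class $\mathcal P(s,R)$ defined by the following conditions. The density and its derivatives up to order $\ell$ are bounded by $R$. The derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $R$. The marginal densities of blocks $1,\dots,L$ are at least $1/R$.

The next assumption is used only in Section 3.2. It is the localization property of Ouerfelli et al. (2026), with a larger constant in the spacing condition.

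**Assumption 2 (Localization).** There is a known, deterministic integer $\delta\ge1$ such that $n_1\ge16\delta$ and, with probability at least $1-\alpha_0$, the detector satisfies $|\hat\tau_i-\tau_i^\star|\le\delta$ for $i=i_0-1,i_0,i_0+1$.

### 2.3 Attribution beyond the marginals

A *blockwise map* is a map $f(x)=(x_0,f_1(x_1),\dots,f_L(x_L))$ in which each $f_b$ is a Borel bijection of $\mathcal X_b$. The *unexplained change* is
$$u(P,Q):=\inf_{f\text{ blockwise}}\mathrm{TV}(f_\#P,Q),$$
where $f_\#P$ is the image of $P$ under $f$. We test
$$H_0:\ u(P,Q)=0\qquad\text{against}\qquad H_1:\ u(P,Q)\ge\epsilon .$$

With two physical blocks, designating one of them tests whether the change is confined to that block. Designating both tests whether their dependence is unchanged. A rejection then certifies that no invertible distortion of the separate blocks accounts for the change. The maps need not be monotone, so for scalar blocks $H_0$ is weaker than equality of copulas.

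Suppose that the two true segments are known. The *minimax radius* $\epsilon^\star$ is the infimum of the $\epsilon$ for which some test has both error probabilities at most $\alpha$, uniformly under Assumption 1. For $\lambda\ge1$, set
$$r(\lambda):=\max\left\{n_1^{-\frac{2s}{4s+d}},\ \Big(\frac{\lambda}{n_1n_2}\Big)^{\frac{s}{4s+d+d_1}},\ \Big(\frac{\lambda}{n_1}\Big)^{\frac{s}{2s+d_1}}\right\}.\tag{2.1}$$
Theorems 5 and 9 together give our main result: for large $n_1$,
$$\epsilon^\star\asymp r(\log n_1)\quad\text{if }L\ge2,\qquad\qquad c\,r(1)\le\epsilon^\star\le C\,r(\log n_1)\quad\text{if }L=1 .$$

It is convenient to replace maps by couplings. Define the dependence function $c_P:=p/\prod_{b\ge1}p_b$, which is continuous and bounded by $R^{L+1}$. Given finite measures $\pi_b$ on $\mathcal X_b\times\mathcal X_b$, let
$$\bar\pi:=\iota\otimes\pi_1\otimes\dots\otimes\pi_L ,$$
viewed as a measure on $\mathcal X\times\mathcal X$. Here $\iota$ is the law of $(U,U)$ for $U$ uniform on $\mathcal X_0$. Let
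$$\mathfrak d(P,Q):=\inf\int|c_P(x)-c_Q(x')|\,d\bar\pi(x,x'),$$
where each $\pi_b$ ranges over the couplings of $P_b$ and $Q_b$.

**Lemma 1.** *Under Assumption 1, $2u\le\mathfrak d\le Cu$.*

See Appendix A.1 for the proof.

## 3 Methods

### 3.1 The alignment test

#### 3.1.1 Method description

The test estimates $c_P$ and $c_Q$ and searches for the couplings that bring them closest together. The resolution can be so fine that the noise exceeds the signal, so we use products of independent estimates in place of squares.

Set
$$\varepsilon:=r(\log n_1),\quad k:=\lfloor\varepsilon^{-1/s}\rfloor,\quad K:=k^d,\quad N_b:=k^{d_b},\quad H:=N_1\log n_1 .$$
For large $n_1$ we have $\varepsilon\le n_1^{-c}$, $k\ge n_1^{c}$ and $K\le n_1^2$. The definition of $k$ and the three terms of (2.1) give
$$k^{-s}\le2^s\varepsilon,\qquad\frac{\sqrt K}{n_1}\le\varepsilon^2,\qquad\sqrt{\frac{KH}{n_1n_2}}\le\varepsilon^2,\qquad\frac H{n_1}\le\varepsilon^2.\tag{3.1}$$

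Divide $\mathcal X$ and each $\mathcal X_b$ into cubic *cells* of side $1/k$. Divide each cell into *pixels* of side $1/(kh)$, with $h=n_1$. Let $\bar x$ be the center of the pixel containing $x$.

Let $\Pi(x,y)$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $\ell$ on each cell. It vanishes unless $x$ and $y$ share a cell, and $|\Pi|\le CK$. By Taylor's formula,
$$\sup_x\Big|\int\Pi(\bar x,y)p(y)\,dy-p(x)\Big|\le Ck^{-s}+C(kh)^{-\min(s,1)}\le C\varepsilon.\tag{3.2}$$
The same facts hold within each block, with $N_b$ in place of $K$.

**Algorithm 1 (Alignment test).**

*Input:* the two samples and $(s,R,\alpha)$. *Output:* a test decision.

1. Cut the sample of size $n_j$ into parts $a=0,1,2$, each of size $\lfloor n_j/3\rfloor$. From each part keep an independent $\mathrm{Poisson}(n_j/6)$ number of points. If some part is too small for this, retain $H_0$.
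2. For $a=1,2$, compute $\hat p^{(a)}(x)=\frac6{n_1}\sum_y\Pi(\bar x,y)$, summing over the points kept in part $a$ of the first sample. Compute $\hat q^{(a)}$ likewise from the second sample.
3. From the pilot parts $a=0$, compute the analogous estimates $\hat p_b,\hat q_b$ of the marginals of blocks $b\ge1$, clipped to $[1/R,R]$. Put $\hat c_P^{(a)}=\hat p^{(a)}/\prod_{b\ge1}\hat p_b$, and define $\hat c_Q^{(a)}$ likewise.
4. Let $\hat\Gamma$ be the set of $\pi=(\pi_1,\dots,\pi_L)$ such that the first marginal of $\pi_b$ has density $\hat p_b$ and its second marginal has a density uniformly within $C_1\varepsilon$ of $\hat q_b$.
5. Reject $H_0$ if $\inf_{\pi\in\hat\Gamma}\hat\Phi(\pi)>C_2\varepsilon^2$, where
$$\hat\Phi(\pi):=\int\big(\hat c_P^{(1)}(x)-\hat c_Q^{(1)}(x')\big)\big(\hat c_P^{(2)}(x)-\hat c_Q^{(2)}(x')\big)\,d\bar\pi(x,x').$$

The constants $C_1$ and $C_2$ are fixed in the analysis.

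#### 3.1.2 Theoretical analysis

Outside an event of probability $Ce^{-cn_1}$, the six retained parts coincide with independent Poisson processes of intensities $n_1p/6$ and $n_2q/6$. Lemmas 3 and 4 refer to these processes.

The noise in $\hat\Phi(\pi)$ must be controlled uniformly in $\pi$. Even at the level of cells, $\pi_1$ has about $N_1^2$ parameters, which is too many. The next lemma brings the effective number down to $N_1$. The representation is exact, so it adds no bias.

**Lemma 2.** *For any integers $k,h\ge2$ there is a family $\mathcal M$ of sets of pairs of pixels of $\mathcal X$, with $\log|\mathcal M|\le CN_1\log(kh)$, such that the following hold.*

1. *Within each $M\in\mathcal M$, the first components lie in distinct cells, and so do the second components.*
2. *If both marginals of each $\pi_b$ have densities at most $B$, there is a random $M\in\mathcal M$ such that, for every function $W$ that is constant on pairs of pixels,*
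$$\int W\,d\bar\pi=\frac{B^L}K\;\mathbb E\sum_{(x,x')\in M}W(x,x').$$

See Appendix A.2 for the proof.

Let $\bar c_P$ and $\bar c_Q$ be the expectations of $\hat c_P^{(a)}$ and $\hat c_Q^{(a)}$ given the pilot parts. Put
$$e(x,x'):=\bar c_P(x)-\bar c_Q(x'),\qquad\Phi(\pi):=\int e^2\,d\bar\pi,\qquad\Phi_\star:=\inf_{\pi\in\hat\Gamma}\Phi(\pi).$$

**Lemma 3.** *Under Assumption 1, for a suitable $C_1$ and large $n_1$, the following hold with probability at least $1-1/n_1$.*

1. *If $u(P,Q)=0$, then $\Phi_\star\le C\varepsilon^2$.*
2. *In all cases, $\sqrt{\Phi_\star}\ge u(P,Q)-C\varepsilon$.*

**Lemma 4.** *Under Assumption 1, for large $n_1$, with probability at least $1-\alpha/2$,*
$$|\hat\Phi(\pi)-\Phi(\pi)|\le\tfrac12\Phi(\pi)+C\varepsilon^2\qquad\text{for all }\pi\in\hat\Gamma .$$

These two lemmas are proved in Appendices A.3 and A.4.

**Theorem 5.** *Suppose that Assumption 1 holds and $n_1$ is large. For suitable $C_1,C_2$, Algorithm 1 has level $\alpha$, and its power is at least $1-\alpha$ whenever $u(P,Q)\ge C\,r(\log n_1)$.*

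**Proof.** With probability at least $1-\alpha/2-1/n_1-Ce^{-cn_1}\ge1-\alpha$, Step 1 succeeds and the conclusions of Lemmas 3 and 4 hold. On this event,
$$\tfrac12\Phi_\star-C\varepsilon^2\le\inf_{\hat\Gamma}\hat\Phi\le\tfrac32\Phi_\star+C\varepsilon^2 .$$
If $u=0$, the right-hand side is at most a constant times $\varepsilon^2$, and we take this constant as $C_2$. In general, the left-hand side is at least $\frac12(u-C\varepsilon)_+^2-C\varepsilon^2$. This exceeds $C_2\varepsilon^2$ once $u/\varepsilon$ is large. ∎

**Remark 1 (Computation).** The integrand of $\hat\Phi$ and the pilot estimates are constant on pixels, so only the masses that $\pi_b$ gives to pairs of pixels matter. For $L=1$, Step 5 is a linear program of size polynomial in $n_1$. For $L\ge2$ it is a multilinear program, for which we know no efficient algorithm.

### 3.2 Post hoc version

We now replace the true segments by estimated ones, using the grid idea of Ouerfelli et al. (2026). Trim each of the two estimated segments $(\hat\tau_{i-1},\hat\tau_i]$, $i\in\{i_0,i_0+1\}$, to
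$$\Big(\,2\delta\Big\lceil\frac{\hat\tau_{i-1}+\delta}{2\delta}\Big\rceil,\ \ 2\delta\Big\lfloor\frac{\hat\tau_i-\delta}{2\delta}\Big\rfloor\,\Big].$$
Run Algorithm 1 once on the trimmed segments, with $\alpha/16$ in place of $\alpha$. If a trimmed segment is too short to do so, retain $H_0$. The detector may use all the data.

**Theorem 6.** *Suppose that Assumptions 1 and 2 hold and $n_1$ is large. This procedure has level $\alpha_0+\alpha$. Its power is at least $1-\alpha_0-\alpha$ whenever $u(P,Q)\ge C\,r(\log n_1)$, where $r$ is computed from the true segment lengths.*

**Proof.** On the localization event, $\hat\tau_{i-1}+\delta\in[\tau^\star_{i-1},\tau^\star_{i-1}+2\delta]$. The trimmed left endpoint therefore takes one of two deterministic values, both in $[\tau^\star_{i-1},\tau^\star_{i-1}+4\delta]$. The right endpoint behaves symmetrically.

Hence the trimmed pair belongs to a deterministic list of at most $16$ pairs. Each listed segment lies inside the corresponding true segment and keeps at least half of it, so the rate changes by at most a constant factor. Apply Theorem 5 to each listed pair and take a union bound, both under the null and under the alternative. ∎

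## 4 Optimality

### 4.1 Least favorable priors

In this section $k$ is a free integer parameter, and still $K=k^d$ and $N_b=k^{d_b}$. For each nonempty block, fix a nonzero smooth function $\psi_b$ with $|\psi_b|\le1$ and $\int\psi_b=0$, supported in the ball of radius $1/20$ at the center of $\mathcal X_b$. Index the cells by $i=(i_0,\dots,i_L)$ with $i_b\in\{0,\dots,k-1\}^{d_b}$. For $\theta\in\{\pm1\}^K$, put
$$g_\theta(x):=\sum_i\theta_i\prod_b\psi_b(kx_b-i_b),\qquad p_\theta:=1+a\,g_\theta,\qquad a:=c_0k^{-s}.$$
For a small constant $c_0\le1/2$, the law $P_\theta$ with density $p_\theta$ lies in $\mathcal P(s,R)$. There are at least two nonempty blocks, so every block marginal of $P_\theta$ is uniform. The constant $\omega:=\int g_\theta^2>0$ depends on neither $k$ nor $\theta$.

Let $G$ be the group that permutes the $N_b$ values of $i_b$ separately for each $b\ge1$ and fixes $i_0$. Take $(P,Q)=(P_\theta,P_{\theta'})$ with $\theta$ uniform, and consider two laws for the data.

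- Under $\mathbb P_0$, $\theta'_{\sigma(i)}=\theta_i$, where $\sigma$ is uniform in $G$ and independent of $\theta$.
- Under $\mathbb P_1$, $\theta'$ is uniform and independent of $\theta$.

A *blockwise channel* $\mathsf K$ applies independent Markov kernels to blocks $1,\dots,L$ and leaves block $0$ alone. Blockwise maps are special cases.

**Lemma 7.**

1. *Under $\mathbb P_0$, $Q=f_\#P$ for a blockwise map $f$. If $d_L\ge2$, each $f_b$ can be taken to be a smooth volume-preserving diffeomorphism.*
2. *Under $\mathbb P_1$, $\inf_{\mathsf K}\mathrm{TV}(\mathsf KP,Q)\ge ca$ with probability tending to one as $k\to\infty$.*

See Appendix A.5 for the proof. Next, define
$$\rho_j:=\min\{1,\,2a^2n_j/K\},\qquad\rho:=\rho_1\rho_2,\qquad J:=K/N_1\ge k.$$
A statistic has *order at most $D$* if it is a finite sum of square-integrable functions, each depending on at most $D$ of the observations.

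**Lemma 8.**

1. *If $J\rho\le1/2$, then $\chi^2(\mathbb P_0\|\mathbb P_1)\le e^{4J\rho}-1$.*
2. *If $L\ge2$ and $J\rho\le\frac12\log k$, then $\chi^2(\mathbb P_0\|\mathbb P_1)\to0$ as $k\to\infty$, uniformly in the sample sizes.*
3. *Every statistic $T$ of order at most $D$ satisfies*
$$(\mathbb E_0T-\mathbb E_1T)^2\le\mathrm{Var}_1(T)\sum_{j=1}^D\big(\rho\,k^{d_0}D^L\big)^j .$$

See Appendix A.6 for the proof.

### 4.2 The minimax lower bound

**Theorem 9.** *Let $\lambda=\log n_1$ if $L\ge2$, and $\lambda=1$ if $L=1$. For large $n_1$,*
$$\epsilon^\star\ge c\,r(\lambda).$$
*If $n_1=n_2$ and $d_L\ge2$, the bound still holds when both hypotheses are reduced as follows. The null contains only pairs related by smooth volume-preserving diffeomorphisms of the designated blocks. The alternative contains only pairs with $\mathrm{TV}(\mathsf KP,Q)\ge\epsilon$ for every blockwise channel $\mathsf K$.*

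**Proof.** Take $k=\lceil A\,r(\lambda)^{-1/s}\rceil$, where $A\ge1$ is a large constant. Then $a\asymp r(\lambda)$. Also $\log k\ge c\log n_1$, with $c$ independent of $A$.

Suppose first that the second or third term attains the maximum in (2.1). We have
$$J\rho\le\min\big\{4n_1n_2\,k^{-(4s+d+d_1)},\ 2n_1k^{-(2s+d_1)}\big\}\le4\lambda/A .$$
For large $A$ and $n_1$, Lemma 8 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac12-\alpha$. Here we use part 1 if $L=1$ and part 2 if $L\ge2$. By Lemma 7, $\mathbb P_0$ is a mixture of null pairs, and $\mathbb P_1$ gives prior mass $1-o(1)$ to pairs with $u\ge ca$. For any test, the two worst-case error probabilities thus sum to at least $\frac12+\alpha-o(1)>2\alpha$.

Suppose now that the first term attains the maximum. Let $Q$ be uniform, and compare $P=Q$ with $P=P_\theta$ for uniform $\theta$. Lemma 1 gives $u(P_\theta,Q)\ge c\,\mathfrak d(P_\theta,Q)=c\,a\int|g_\theta|$, which has order $a$. With $\theta,\theta'$ independent, Ingster's computation gives
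$$1+\chi^2=\mathbb E\Big(1+\frac{a^2\omega}K\sum_i\theta_i\theta'_i\Big)^{n_1}\le\exp\Big(\frac{n_1^2a^4}{2K}\Big)\le e^{1/A},$$
and we conclude as before.

If $n_1=n_2$ is large, the second term attains the maximum because $d_1<d$. The last claim then follows from the full statement of Lemma 7. ∎

The last claim shows that the slow rate does not come from allowing irregular maps. It applies to every definition of a within-block change that lies between smooth reparametrization and arbitrary independent corruption of the blocks.

**Remark 2 (Role of the longer segment).** The ordinary two-sample rate is the first term of (2.1), and it depends only on the shorter segment. For attribution, the longer segment matters too. If $2d_1<d$ and $n_2\ge n_1^{1+2d_1/(4s+d)}\log n_1$, the first term dominates, and attribution has the two-sample rate. If $2d_1>d$, attribution stays polynomially harder however large $n_2$ is.

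### 4.3 Statistics of low order

With a fixed bounded kernel, the squared MMD has order two. The difference between the Hilbert–Schmidt independence criteria of the two segments has order four. The next result covers these statistics and many more.

**Theorem 10.** *Let $n_1=n_2=m$, fix*
$$\beta>\frac{2s}{4s+d+d_1+\dots+d_L},$$
*and take $k=\lceil m^{\beta/s}\rceil$. Then $u=0$ under $\mathbb P_0$, while $u\ge cm^{-\beta}$ with probability tending to one under $\mathbb P_1$. Yet there is $\gamma>0$ such that, uniformly over statistics $T$ of order at most $m^\gamma$,*
$$|\mathbb E_0T-\mathbb E_1T|\le o(1)\,\mathrm{Var}_1(T)^{1/2}\qquad(m\to\infty).$$

**Proof.** The claims on $u$ follow from Lemma 7. Since $d+d_1+\dots+d_L=2d-d_0$, we have
$$\rho k^{d_0}\le4m^2k^{-(4s+2d-d_0)}\le4m^{-\eta}$$
for some $\eta>0$. Apply part 3 of Lemma 8 with $\gamma=\eta/(2L)$. ∎

**Remark 3 (Sum versus maximum).** For $L\ge2$, there is a range of $\beta$ in which Theorem 10 applies and Algorithm 1 succeeds. This is the usual kind of evidence for a gap between statistical and computational limits. It is not a proof of computational hardness.

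### 4.4 Necessity of a regularity bound

Algorithm 1 uses the value of $R$. The next result shows that some such knowledge is required. It is an analogue of the theorem of Shah and Peters (2020) on conditional independence.

**Theorem 11.** *Fix $s$, $n_1$ and $n_2$. Suppose that a test has level $\alpha$ for $H_0$ over $\mathcal P(s,R)$ for every $R$. Then its rejection probability is at most $\alpha$ for every pair $(P,Q)$ of absolutely continuous laws with the same marginal on block $0$. When $d_0=0$, this covers all absolutely continuous pairs.*

**Proof.** Draw independent pairs $(V_j,V_j')$, $j\le N$, from a coupling of $P$ and $Q$ under which the block-$0$ coordinates agree. Let $\varphi_\eta$ be a product over the blocks of smooth probability densities supported in centered balls of radius $\eta$. Define
$$p'=\eta\mathbf 1_{\mathcal X}+\frac{1-\eta}N\sum_j\varphi_\eta(\cdot-V_j),\qquad q'=\eta\mathbf 1_{\mathcal X}+\frac{1-\eta}N\sum_j\varphi_\eta(\cdot-V_j').$$

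As $\eta\to0$, the following event has probability tending to one: all supports lie in $\mathcal X$, and in each block $b\ge1$ the $N$ balls of each family are disjoint. On this event there is a volume-preserving Borel bijection $f_b$ that translates the $j$th ball of the first family onto the $j$th ball of the second, for every $j$. (On the complements, use the isomorphism theorem recalled in Appendix A.1.) So $(p',q')$ is a null pair in $\mathcal P(s,R)$ for some $R$, and the test rejects it with probability at most $\alpha$.

Now sample from $p'$ and $q'$. Except with probability $(n_1+n_2)\eta+(n_1+n_2)^2/N$, all observations come from distinct indices $j$. They are then independent, with laws $P*\varphi_\eta$ and $Q*\varphi_\eta$. These converge to $P$ and $Q$ in total variation as $\eta\to0$. Letting $\eta\to0$ and then $N\to\infty$ proves the claim. ∎

## 5 Conclusion

We have determined how large a change must be before one can certify that it is not explained by transformations within blocks. For Hölder densities and segments of equal length, the cost is that of a two-sample test in dimension $d+d_1$, up to a logarithmic factor that we identify exactly for two or more designated blocks. Under Assumption 2, estimating the change-points does not alter this rate.

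The results are theoretical, and the constants have not been tuned for practical use. Three questions remain open. One is the exact logarithmic factor for a single designated block. Another is the best rate attainable in polynomial time for several blocks. The last is the extension to serially dependent observations.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 1

We use the isomorphism theorem for measures: two standard Borel spaces carrying atomless measures of the same finite positive mass are related by a measure-preserving Borel bijection (Kechris, 1995, Theorem 17.41). Let $\nu_P=\mathrm{Leb}\otimes P_1\otimes\dots\otimes P_L$, so that $P=c_P\nu_P$, and define $\nu_Q$ likewise.

*First inequality.* Fix couplings $\pi_b$, and partition $\mathcal X_b$ into cubes $A_i$ of diameter at most $\eta$. Split each $A_i$ into Borel sets $A_{ij}$, and each $A_j$ into Borel sets $A'_{ij}$, so that
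$$P_b(A_{ij})=Q_b(A'_{ij})=\pi_b(A_i\times A_j).$$
Sets of mass zero are taken empty. The isomorphism theorem gives a Borel bijection $f_b$ that sends each $A_{ij}$ to $A'_{ij}$ and $P_b$ to $Q_b$. Then $f_\#\nu_P=\nu_Q$, and so
$$2\,\mathrm{TV}(f_\#P,Q)=\int|c_P-c_Q\circ f|\,d\nu_P .$$
By uniform continuity, the right-hand side tends to $\int|c_P(x)-c_Q(x')|\,d\bar\pi$ as $\eta\to0$.

*Second inequality.* Fix $f$ and let $t=\mathrm{TV}(f_\#P,Q)$. Then $\mathrm{TV}((f_b)_\#P_b,Q_b)\le t$, so $\mathrm{TV}(f_\#\nu_P,\nu_Q)\le Lt$. Since $f_\#P=(c_P\circ f^{-1})\,f_\#\nu_P$ and $c_Q$ is bounded,
$$\int|c_P-c_Q\circ f|\,d\nu_P\le Ct .$$
Choose a coupling $\pi_b$ of $P_b$ and $Q_b$ under which $x_b'=f_b(x_b)$ with probability at least $1-t$. The resulting cost is at most $Ct$. ∎

### A.2 Proof of Lemma 2

For $b\ge1$, a *matching* is a set of pairs of pixels of $\mathcal X_b$ that uses each cell at most once on each side. There are at most $(1+(kh)^{2d_b})^{N_b}$ matchings. In block $0$ we allow only the $h^{d_0}$ sets of the form $\{(x,x)\}$, where $x$ runs over the pixels that have a given position within their cell.

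Let $\mathcal M$ consist of the products $M_0\times\dots\times M_L$. The bound on $|\mathcal M|$ follows from $N_b\le N_1$ for $b\ge1$. Two distinct elements of a product differ in some block, where they use different cells on both sides. This proves part 1.

For part 2, fix $b\ge1$. The matrix $\big(N_b\,\pi_b(I\times I')/B\big)$, indexed by pairs of cells, has row and column sums at most one. By the substochastic form of Birkhoff's theorem, it is the expectation of a random partial permutation matrix. For each selected pair $(I,I')$, draw a pair of pixels from $\pi_b$ conditioned on $I\times I'$. The resulting matching contains a given pair of pixels $(x,x')$ with probability $N_b\,\pi_b(x\times x')/B$.

In block $0$, choose the position uniformly. The inclusion probability is then $N_0\,\iota(x\times x')$. Make these choices independently across blocks and multiply the inclusion probabilities. ∎

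### A.3 Proof of Lemma 3

Let $\xi$ be a centered sum of a function $g$ over a Poisson process of intensity $\nu$, with $|g|\le Cv$ and $\int g^2d\nu\le Cv$. Since $\log\mathbb Ee^{t\xi}=\int(e^{tg}-1-tg)\,d\nu$, we have
$$\log\mathbb Ee^{t\xi}\le Cvt^2\quad(|t|\le1/v),\qquad\mathbb P\big(|\xi|>C(\sqrt{vy}+vy)\big)\le2e^{-y}\quad(y>0).\tag{A.1}$$

Before clipping, the noise of each pilot estimate at a pixel satisfies (A.1) with $v=N_b/n_1$. There are at most $n_1^C$ pixels. By (3.1) and (3.2), with probability at least $1-1/n_1$,
$$\|\hat p_b-p_b\|_\infty+\|\hat q_b-q_b\|_\infty\le C\varepsilon\qquad(1\le b\le L).$$
Clipping can only reduce these errors. We work on this event, on which $e(x,x')$ is uniformly within $C\varepsilon$ of $c_P(x)-c_Q(x')$.

*Part 1.* By Lemma 1, there are couplings $\pi_b$ with $\int|c_P(x)-c_Q(x')|\,d\bar\pi\le\varepsilon^2$. The integrand is bounded, so $\int e^2d\bar\pi\le C\varepsilon^2$. Multiply $\pi_b$ by $\hat p_b(x_b)/p_b(x_b)$, which is within $C\varepsilon$ of one. The first marginal density becomes $\hat p_b$. The second is within a constant times $\varepsilon$ of $\hat q_b$, and we take this constant as $C_1$. The reweighted family lies in $\hat\Gamma$ and has $\Phi\le C\varepsilon^2$.

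*Part 2.* Let $\pi\in\hat\Gamma$. Since $p_b,q_b\ge1/R$, the marginals of $\pi_b$ are within a factor $1\pm C\varepsilon$ of $P_b$ and $Q_b$. Thus $(1-C\varepsilon)\pi_b$ has marginals dominated by $P_b$ and $Q_b$, and mass $1-O(\varepsilon)$. Adding the normalized product of the two residual measures completes it to a coupling. The mass of $\bar\pi$ is at most $2$, so Lemma 1 and the Cauchy–Schwarz inequality give
$$2u\le\mathfrak d\le\int|e|\,d\bar\pi+C\varepsilon\le\sqrt{2\Phi(\pi)}+C\varepsilon.\qquad∎$$

### A.4 Proof of Lemma 4

Condition on the pilot parts. Put $\xi_a=\hat c_P^{(a)}-\bar c_P$, $\zeta_a=\hat c_Q^{(a)}-\bar c_Q$ and $v_j=K/n_j$. The four fields are independent, and each has independent values on distinct cells. At each pixel, $\xi_a$ satisfies (A.1) with $v_1$. The field $\zeta_a$ satisfies it with $v_2$, and hence also with $v_1$. Moreover $|e|\le C$. We have
$$\hat\Phi(\pi)-\Phi(\pi)=\int\Big[\xi_1\xi_2+e\,(\xi_1+\xi_2-\zeta_1-\zeta_2)+(\zeta_1\zeta_2-\xi_1\zeta_2-\xi_2\zeta_1)\Big]d\bar\pi,$$
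where $\xi_a$ is evaluated at $x$ and $\zeta_a$ at $x'$. Lemma 2 applies to every $\pi\in\hat\Gamma$ with $B=2R$ and $\log|\mathcal M|\le CH$.

**(1) The term $\xi_1\xi_2$.** Its integral equals $\int\xi_1\xi_2\prod_b\hat p_b\,dx$, which does not depend on $\pi$. This is a sum over cells of $K$ independent centered variables, each of variance at most $Cv_1^2/K^2$. By Chebyshev's inequality and (3.1), its absolute value is at most $C\sqrt K/n_1\le C\varepsilon^2$ with probability at least $1-\alpha/4$.

**(2) The linear terms.** Fix $M\in\mathcal M$ and let $t=c/v_1$ with $c$ small. The variables $\xi_1(x)$, $(x,x')\in M$, are independent, so (A.1) gives
$$\mathbb E\exp\Big(t\sum_M\big(\pm e\,\xi_1-e^2/8\big)\Big)\le1 .$$
By a union bound, with probability at least $1-e^{-H}$,
$$\Big|\sum_Me\,\xi_1\Big|\le\frac18\sum_Me^2+Cv_1H\qquad\text{for all }M\in\mathcal M.$$
Since $v_1H/K=H/n_1\le\varepsilon^2$, Lemma 2 yields $|\int e\,\xi_1\,d\bar\pi|\le\Phi(\pi)/8+C\varepsilon^2$ for all $\pi\in\hat\Gamma$. The other three linear terms are bounded in the same way.

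**(3) The remaining products.** We treat $\xi_1\zeta_2$; the same argument covers the other two. Let $y=A\log n_1$ with $A\ge1$ a large constant, and let $T_j=C(\sqrt{v_jy}+v_jy)$ as in (A.1). Define
$$\xi^*=\xi_1\mathbf 1_{|\xi_1|\le T_1},\qquad\zeta^*=\zeta_2\mathbf 1_{|\zeta_2|\le T_2}.$$
With probability at least $1-1/n_1$, truncation changes no pixel. By independence and the Cauchy–Schwarz inequality,
$$|\mathbb E\,\xi^*\zeta^*|\le C\sqrt{v_1v_2}\,e^{-y}\le C\sqrt{v_1v_2/K}.$$

For fixed $M$, the at most $K$ products $\xi^*(x)\zeta^*(x')$ are independent. They are bounded by $T_1T_2$ and have variance at most $Cv_1v_2$. Bernstein's inequality and a union bound give, with probability at least $1-e^{-H}$,
$$\max_{M\in\mathcal M}\frac1K\Big|\sum_M\xi^*\zeta^*\Big|\le C\sqrt{\frac{v_1v_2H}K}+C\,\frac{T_1T_2H}K .$$
By (3.1), $v_1v_2H/K\le\varepsilon^4$ and $v_1H/K\le\varepsilon^2$. The first term is thus at most $C\varepsilon^2$. Using also $v_2\le v_1$,
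$$\frac{T_1T_2H}K\le Cy^2\big(\sqrt{v_1v_2}+v_1\sqrt{v_2}+v_1v_2\big)\frac HK\le Cy^2\Big(\varepsilon^2\sqrt{H/K}+\varepsilon^3+\varepsilon^4\Big).$$
Because $d_1<d$, both $H/K$ and $\varepsilon$ are polynomially small in $n_1$. The second term is therefore at most $\varepsilon^2$ for large $n_1$. Lemma 2 transfers the bound to every $\pi\in\hat\Gamma$.

Adding the three contributions proves the inequality. The total failure probability is at most $\alpha/4+C/n_1\le\alpha/2$. ∎

### A.5 Proof of Lemma 7

*Part 1.* Let $f_b$ translate each open cell of $\mathcal X_b$ to its image under $\sigma_b$, and fix the cell boundaries. Then $f_\#P_\theta=P_{\theta'}$.

The same identity holds for any volume-preserving $f_b$ that acts by these translations on the small balls supporting the bumps, because the density equals one off the products of these balls. Transpositions of adjacent cells generate all permutations. So when $d_b\ge2$, it suffices to exchange two adjacent balls by a smooth volume-preserving diffeomorphism that fixes the other balls.

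Rescale the cells to side one. Move the two balls one at a time along polygonal paths inside the union of their cells, keeping their centers at distance at least $1/5$ from each other and from the boundary of the union. Each straight move is the flow of a smooth divergence-free field. Indeed, for motion along the first axis, take $(\partial_2F,-\partial_1F,0,\dots,0)$ with $F(z)=z_2\chi(z)$. Here $z$ is the position relative to the moving center, and $\chi$ is a smooth cutoff equal to one near the ball and supported in $|z|\le1/10$. This field is constant on the moving ball and vanishes on the others.

*Part 2.* We first show that, with probability tending to one,
$$\int g_\theta(x)g_{\theta'}(x')\,d\bar\pi\le\omega/2\quad\text{whenever every }\pi_b\text{ has two uniform marginals.}\tag{A.2}$$
Apply Lemma 2 with $h=k$ and $B=1$. Replacing $g_\theta$ and $g_{\theta'}$ by their values at pixel centers costs at most $C/k$. For fixed $M$, the sum has at most $K$ independent centered terms bounded by one. By Hoeffding's inequality and a union bound, with probability tending to one the integral is at most
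$$C/k+C\sqrt{N_1\log k/K}=o(1)$$
for all such $\pi$. This proves (A.2).

Assume (A.2). Fix a blockwise channel $\mathsf K$ and let $t=\mathrm{TV}(\mathsf KP_\theta,P_{\theta'})$. Let $\pi_b'$ be the joint law of a uniform point of $\mathcal X_b$ and its image under the $b$th kernel. Its second marginal is within $t$ of uniform. Hence $\pi_b'$ is within $t$, in total variation, of a coupling $\pi_b$ of two uniform laws. Since $|p_\theta g_{\theta'}|\le2$ and $\int g_{\theta'}=0$,
$$\int g_{\theta'}\,d(\mathsf KP_\theta)=\int p_\theta(x)g_{\theta'}(x')\,d\bar\pi'\le a\int g_\theta(x)g_{\theta'}(x')\,d\bar\pi+4Lt\le\frac{a\omega}2+4Lt .$$
The left-hand side is at least $\int g_{\theta'}\,dP_{\theta'}-2t=a\omega-2t$. Therefore $t\ge a\omega/(8L+4)$. ∎

### A.6 Proof of Lemma 8

**The likelihood ratio.** Let $\mathcal C$ record the cell of every observation. Its law does not depend on $(\theta,\theta')$. Let $\mu_i$ be the posterior mean of $\theta_i$ given the first sample, and $\mu_i'$ that of $\theta'_i$ given the second. Under $\mathbb P_1$ and given $\mathcal C$, the data in different cells and different samples are independent. The variables $\mu_i,\mu_i'$ are therefore conditionally independent and centered.

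Let $f_\pm$ be the conditional densities of the $\nu_i$ first-sample observations in cell $i$ when $\theta_i=\pm1$. Then $\mu_i=(f_+-f_-)/(f_++f_-)$, and $f_{\theta_i}=(1+\theta_i\mu_i)(f_++f_-)/2$. Averaging over $\theta$ gives
$$\Lambda:=\frac{d\mathbb P_0}{d\mathbb P_1}=\mathbb E_\sigma\prod_i\big(1+\mu_i\mu'_{\sigma(i)}\big)=\sum_{S,S'}\mathbb P(\sigma S=S')\,\mu_S\,\mu'_{S'}.\tag{A.3}$$
Here $S,S'$ are sets of cells and $\mu_S=\prod_{i\in S}\mu_i$. The terms of (A.3) are orthogonal in $L^2(\mathbb P_1)$.

By subadditivity of the squared Hellinger distance,
$$\mathbb E_1[\mu_i^2\mid\mathcal C]=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le2a^2\nu_i .$$
The counts are multinomial, so $\mathbb E\prod_{i\in S}\nu_i\le(n_1/K)^{|S|}$. Together with $|\mu_i|\le1$, this gives $\mathbb E_1\mu_S^2\le\rho_1^{|S|}$. The same holds for the second sample with $\rho_2$. Finally, $\sum_{S'}\mathbb P(\sigma S=S')^2=\mathbb P(\sigma S=S)$. Hence
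$$\mathbb E_1\Lambda^2\le\sum_S\rho^{|S|}\,\mathbb P(\sigma S=S)=\mathbb E_\sigma\prod_O\big(1+\rho^{|O|}\big),\tag{A.4}$$
where $O$ runs over the orbits of $\sigma$ on the cells.

**A bound on cycles.** Let $Z_j$ be the number of cycles of length $j$ in a uniform permutation. Direct counting gives $\mathbb E\prod_j\binom{Z_j}{r_j}\le\prod_j1/(j^{r_j}r_j!)$. Expanding $w_j=1+(w_j-1)$, we obtain for any weights $w_j\ge1$
$$\mathbb E\prod_jw_j^{Z_j}\le\exp\Big(\sum_j\frac{w_j-1}j\Big).\tag{A.5}$$

*Part 1.* Consider a cycle of $\sigma_1$ of length $j$. The $jJ$ cells whose index $i_1$ lies in this cycle split into at most $J$ orbits, each of size at least $j$. They contribute a factor at most $w_j=\exp(J\rho^j)$ to (A.4). If $J\rho\le1/2$, then $\sum_j(w_j-1)\le4J\rho$, and (A.5) gives the claim.

*Part 2.* Here $J\rho^2\le(\log k)^2/k\to0$, so $\sum_{j\ge2}(w_j-1)=o(1)$. Only the fixed points of $\sigma_1$ need a better bound.

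Condition on $\sigma_2,\dots,\sigma_L$, and let $F$ be the number of fixed points of $\sigma_2$. Among the $J$ cells attached to a fixed point of $\sigma_1$, at most $JF/N_2$ are fixed by $\sigma$. All other orbits have size at least two. So we may take
$$w_1=\exp\big(J\rho F/N_2+J\rho^2\big).$$
By convexity, and since $e^{J\rho}\le\sqrt k$ and $N_2\ge k$,
$$\exp(J\rho F/N_2)\le1+\sqrt k\,F/N_2\le1+F/\sqrt k .$$
Thus $w_1-1\le o(1)+2F/\sqrt k$. Applying (A.5) first to $\sigma_1$ and then to $\sigma_2$,
$$\mathbb E_1\Lambda^2\le e^{o(1)}\,\mathbb Ee^{2F/\sqrt k}\le\exp\big(o(1)+e^{2/\sqrt k}-1\big)\longrightarrow1 .$$

*Part 3.* Let $|S|>D$. Given $\mathcal C$, a function of at most $D$ observations does not involve the first-sample data in some cell $i\in S$. Since $\mu_i$ is conditionally centered and independent of the rest, $T$ is orthogonal to $\mu_S\mu'_{S'}$. Only the terms of (A.3) with $1\le|S|\le D$ thus contribute to $\mathbb E_0T-\mathbb E_1T$. By the Cauchy–Schwarz inequality,
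$$(\mathbb E_0T-\mathbb E_1T)^2\le\mathrm{Var}_1(T)\sum_{j=1}^D\rho^j\sum_{|S|=j}\mathbb P(\sigma S=S).$$
The probability $\mathbb P(\sigma S=S)$ is the reciprocal of the size of the $G$-orbit of $S$. The inner sum therefore counts the $G$-orbits of sets of $j$ cells. Each orbit has a representative that uses only the first $j$ index values in every block $b\ge1$. There are at most $(k^{d_0}j^L)^j$ such sets. ∎
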